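\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
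\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\SpecEnt}{\mathscr{I}}
\newcommand{\Hel}{\mathrm{Hel}}

\title[Subdiffusive modified log-Sobolev constants and uniqueness]{Subdiffusive modified log-Sobolev constants and uniqueness of Gibbs point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that the modified logarithmic Sobolev constant of one Gibbs point process in the box of radius $n$ is at most $\varepsilon n^2$ for all large $n$, with a small $\varepsilon>0$ determined by the interaction. For a class of interactions containing the non-negative finite-range pair potentials and the area interaction, we show that there is then no other Gibbs measure, translation-invariant or not. For superstable pair potentials which are $O(|x|^{-d-\alpha})$ at infinity, a bound $n^\zeta$ along a subsequence gives uniqueness among all tempered Gibbs measures if $0<\zeta<\min\{2,\alpha,2\alpha-d\}$. This allows every $\zeta<2$ for the Lennard-Jones gas in dimension $d\le3$. If the given measure is translation-invariant, then $0<\zeta<\min\{2,\alpha\}$ suffices for uniqueness among translation-invariant tempered Gibbs measures, and for every other translation-invariant point process to have positive specific relative entropy with respect to it.
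\end{abstract}

\maketitle

\section{Modified logarithmic Sobolev constants in growing boxes and uniqueness of Gibbs measures via relative entropy at two scales}\label{sec:intro}

Functional inequalities link the speed of a reversible dynamics to static properties of its equilibrium. For lattice spin systems, the logarithmic Sobolev inequality of Gross \cite{Gro75} has long been tied to the absence of phase transitions, see \cite{SZ92}. For point processes with birth-and-death dynamics, that inequality fails already without interaction. Its place is taken by a weaker, \emph{modified} inequality, proved for Poisson processes in \cite{Wu00} and for weakly interacting repulsive gases in \cite{DPP13}. Steenbeck \cite{Ste26} recently showed that the modified inequality, with a constant independent of the volume, excludes the coexistence of translation-invariant phases. We are interested in how far this assumption can be relaxed, and in phases which break translation invariance.

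Let us first fix the notation. We write $\Omega$ for the space of locally finite subsets of $\R^d$, identified with counting measures, and $N_\Lambda$ for the number of points in $\Lambda$. The shift by $-y$ is $\theta_y$, and $\Pcal_\theta$ is the set of translation-invariant probability measures on $\Omega$. The symbol $|\cdot|$ denotes the maximum norm, the volume or the cardinality. For $i\in\Z^d$, $S\subseteq\Z^d$ and $t\ge0$ put
\[
Q_i=i+[-\tfrac12,\tfrac12)^d,\qquad Q_S=\bigcup_{i\in S}Q_i,\qquad V_t=\{i\in\Z^d:|i|\le t\},\qquad \Lambda_t=Q_{V_t}.
\]
We abbreviate $N_i=N_{Q_i}$ and $\eta_S=\eta\cap Q_S$, and $\Fcal_S$ is the $\sigma$-algebra generated by $\eta_S$. Relative entropy is denoted by $I(\mu\,|\,\nu)$, and that of the restrictions to $\Fcal_S$ by $I_S(\mu\,|\,\nu)$. With $I_n=I_{V_n}$, the (lower) \emph{specific relative entropy} is
\[
\SpecEnt(\mu\,|\,\nu)=\liminf_{n\to\infty}\frac{1}{|\Lambda_n|}I_n(\mu\,|\,\nu).
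\]
Finally, $D_xF(\eta)=F(\eta+\delta_x)-F(\eta)$, and $\nu^G$ is the tilted measure $\e^G\nu/\nu[\e^G]$.

An interaction will be described by its \emph{birth rate}, or Papangelou intensity. Let $\Omega_*\subseteq\Omega$ be measurable, non-empty and closed under passing to subsets. A birth rate is a measurable $b\colon\R^d\times\Omega_*\to[0,\infty)$ such that $b(x,\eta)>0$ implies $\eta+\delta_x\in\Omega_*$, and
\begin{equation}\label{eq:cocycle}
b(x,\eta)\,b(y,\eta+\delta_x)=b(y,\eta)\,b(x,\eta+\delta_y).
\end{equation}
Added points are always understood to be new, and such products are zero as soon as a factor vanishes. We call $b$ \emph{translation-invariant} if $\Omega_*$ is shift-invariant and $b(x-y,\theta_y\eta)=b(x,\eta)$. A probability measure $\mu$ is \emph{Gibbs in} $\Lambda\subseteq\R^d$ if $\mu(\Omega_*)=1$ and the \emph{GNZ equations}
\begin{equation}\label{eq:GNZ}
\mu\Big[\sum_{x\in\eta\cap\Lambda}F(x,\eta-\delta_x)\Big]=\int_\Lambda\mu\big[b(x,\cdot)F(x,\cdot)\big]\dd x
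\end{equation}
hold for all measurable $F\ge0$. For $\Lambda=\R^d$ we speak of a \emph{Gibbs measure}. This agrees with the definition by DLR equations \cite{NZ79}. In contrast to \cite{Ste26}, translation invariance is not part of the definition.

For $\alpha>0$ let $J(i)=(1+|i|)^{-d-\alpha}$. Our first class of interactions is the following.

\begin{definition}[Tame birth rates]
Let $K\ge1$, $R\in\N$ and $\alpha>0$. We call $b$ \emph{tame in} $\Lambda$ with constants $(K,R,\alpha)$ if, for $x\in Q_i\cap\Lambda$ and $\eta\in\Omega_*$,
\[
b(x,\eta)=b_0(x,\eta)\exp\Big(-\sum_{j\in\Z^d}h_j(x,\eta)\Big),
\]
where
\begin{enumerate}
\item $h_j(x,\eta)$ depends on $\eta$ only through $\eta\cap Q_j$, and $|h_j(x,\eta)|\le KJ(i-j)$;
\item $b_0(x,\eta)$ depends on $\eta$ only through $\eta\cap(x+[-R,R]^d)$, and we have $b_0(x,\emptyset)\le\e^K$ and $b_0(x,\eta)\le\e^Kb_0(x,\xi)$ for $\xi\subseteq\eta$.
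\end{enumerate}
\emph{Tame} alone means tame in $\R^d$.
\end{definition}

\begin{example}[Finite range]\label{ex:finite}
A measurable even pair potential $\varphi\colon\R^d\to\R\cup\{\infty\}$ at activity $z>0$ has the birth rate
\begin{equation}\label{eq:pair}
b(x,\eta)=z\,\e^{-h(x,\eta)},\qquad h(x,\eta)=\sum_{y\in\eta}\varphi(x-y).
\end{equation}
If $\varphi\ge0$ has compact support, then $b$ is tame for every $\alpha$, with $\Omega_*=\Omega$ and $h_j=0$. This includes hard spheres. The same is true for the \emph{area interaction}
\[
b(x,\eta)=z\exp\Big(-\gamma\,\Big|B_r(x)\setminus\bigcup_{y\in\eta}B_r(y)\Big|\Big),\qquad\gamma\in\R,
\]
where $B_r$ denotes a Euclidean ball. This birth rate is bounded away from $0$ and $\infty$.
\end{example}

\begin{example}[Hard core and algebraic tail]\label{ex:core}
Let $\varphi$ be bounded below and satisfy
\begin{equation}\label{eq:decay}
|\varphi(x)|\le C|x|^{-d-\alpha}\qquad\text{for }|x|>R.
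\end{equation}
Then $\varphi=\varphi_0+\varphi_1$ with $\varphi_0=\max\{\varphi,0\}\one_{[-R,R]^d}$ and $|\varphi_1(x)|\le C'(1+|x|)^{-d-\alpha}$. If $\varphi=\infty$ near the origin, let $\Omega_*$ consist of the configurations in which all pairs have finite energy. The $N_j$ are uniformly bounded on $\Omega_*$, so \eqref{eq:pair} is tame, with $h_j(x,\eta)=\sum_{y\in\eta\cap Q_j}\varphi_1(x-y)$.
\end{example}

\begin{example}[Superstable pair potentials]\label{ex:super}
Assume \eqref{eq:decay} for some $\alpha>0$ and $R\in\N$, and suppose that there are $A_0,B_0>0$ with
\[
H(\xi):=\sum_{\{x,y\}\subseteq\xi}\varphi(x-y)\ge\sum_{i\in\Z^d}\big(A_0N_i(\xi)^2-B_0N_i(\xi)\big)
\]
for all finite $\xi$. In particular, $\varphi$ is bounded below. We use \eqref{eq:pair} on the set of \emph{tempered} configurations, $\Omega_*=\{\sup_n|\Lambda_n|^{-1}\sum_{i\in V_n}N_i^2<\infty\}$, so that Gibbs measures are tempered by definition. This birth rate is in general unbounded, hence not tame. For $d\le3$, the Lennard-Jones potential belongs to this class, with $\alpha=6-d$, see \cite{Rue70}.
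\end{example}

For a Gibbs measure $\nu$, let $c_\nu(n)\in[0,\infty]$ be the best constant in the \emph{modified logarithmic Sobolev inequality}
\begin{equation}\label{eq:MLSI}
\nu[F\log F]-\nu[F]\log\nu[F]\le c_\nu(n)\int_{\R^d}\nu\big[b(x,\cdot)\,(D_xF)(D_x\log F)\big]\dd x
\end{equation}
for $\Fcal_{V_n}$-measurable $F>0$ with $\log F$ bounded. Let $c^1_\nu(n)$ be the best constant when $b$ is replaced by $1$ on the right. Both are non-decreasing in $n$. The conditions (MLSI--b) and (MLSI--1) of \cite{Ste26} require $\sup_nc_\nu(n)<\infty$ and $\sup_nc^1_\nu(n)<\infty$, respectively.

It is proved in \cite{Ste26} that (MLSI--1) for $\nu\in\Pcal_\theta$ implies $\SpecEnt(\mu\,|\,\nu)>0$ for all $\mu\in\Pcal_\theta\setminus\{\nu\}$. The same is proved under (MLSI--b) if $\nu$ is Gibbs for a superstable regular pair potential. Uniqueness within $\Pcal_\theta$ then follows from the variational principle. The argument, adapted from the lattice works \cite{CMRU20,CR22}, inserts a spatial average into the Donsker--Varadhan formula. With growing constants it gives a lower bound of order $n^d/c_\nu(n)$ on $I_n(\mu\,|\,\nu)$. This has to beat a surface term $n^{d-1}$, so the argument stops at linear growth.

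Sublinear growth is also the condition in the uniqueness theorem of Zitt \cite{Zit08}, which extends a result of Royer and concerns Gross's inequality for unbounded lattice spins. In the continuum, G\"obel et al.\ \cite{GJM+26} obtain uniqueness and strong spatial mixing for exponentially decaying repulsive potentials from a spectral gap. They need the gap uniformly in the volume and in all smaller activity functions. On the other hand, a droplet of radius $n$ moving by mean curvature lives for a time of order $n^2$. Accordingly, Bodineau and Martinelli \cite{BM02} showed that the logarithmic Sobolev constant of the low-temperature Ising model with plus boundary condition is at least $n^2$, up to logarithmic factors. Their proof uses the Wulff construction. This leads to the question:

\emph{Does non-uniqueness alone, with no information on the phases, force $c_\nu(n)$ to reach the order $n^2$?}

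For tame birth rates with fast enough decay the answer is yes, with no logarithmic correction.

\begin{theorem}[A small quadratic constant implies uniqueness]\label{thm:tame}
Let $b$ be tame with constants $(K,R,\alpha)$, where $\alpha>\max\{2,1+d/2\}$. There is $\varepsilon=\varepsilon(d,K,R,\alpha)>0$ such that the following holds for every Gibbs measure $\nu$ with
\[
c_\nu(n)\le\varepsilon n^2\qquad\text{for all large }n.
\]
\begin{enumerate}
\item[(i)] $\nu$ is the only Gibbs measure. Moreover, there is $C<\infty$ such that, for all large $n$ and all $\mu$ which are Gibbs in $\Lambda_{2n}$,
\begin{equation}\label{eq:mixing}
I_{\lfloor\sqrt n\rfloor}(\mu\,|\,\nu)\le C\big(n^{-1}+n^{1+d/2-\alpha}\big).
\end{equation}
\item[(ii)] If $b$ is translation-invariant, then $\nu\in\Pcal_\theta$ and $\SpecEnt(\mu\,|\,\nu)>0$ for all $\mu\in\Pcal_\theta\setminus\{\nu\}$.
\end{enumerate}
If $b>0$ everywhere, the theorem also holds with $c^1_\nu$ in place of $c_\nu$.
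\end{theorem}

At the price of a smaller exponent we can treat unbounded birth rates and any algebraic decay. Here a subsequence of boxes is enough.

\begin{theorem}[Superstable and long-range interactions]\label{thm:super}
Let $\alpha>0$, and let $b$ be either as in Example~\ref{ex:super}, or translation-invariant and tame with this exponent $\alpha$. Let $\nu$ be a Gibbs measure such that, for some $0<\zeta<\min\{2,\alpha\}$,
\[
c_\nu(n)\le n^\zeta\qquad\text{for infinitely many }n.
\]
\begin{enumerate}
\item[(i)] If $\zeta<2\alpha-d$, then $\nu$ is the only Gibbs measure.
\item[(ii)] If $\nu\in\Pcal_\theta$, then $\nu$ is the only Gibbs measure in $\Pcal_\theta$, and $\SpecEnt(\mu\,|\,\nu)>0$ for all $\mu\in\Pcal_\theta\setminus\{\nu\}$.
\end{enumerate}
\end{theorem}

For the Lennard-Jones gas in $d\le3$ we have $\alpha\ge3$ and $2\alpha-d\ge3$, so (i) applies for every $\zeta<2$. For $d\ge2$, the area interaction has several Gibbs measures at suitable parameters \cite{Rue71,CCK95}. The two theorems immediately give the following quantitative form of the failure of (MLSI--1) observed in \cite{Ste26}.

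\begin{corollary}
Whenever the area interaction has more than one Gibbs measure, each Gibbs measure $\nu$ satisfies
\[
\limsup_{n\to\infty}\frac{c_\nu(n)}{n^2}>0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log c_\nu(n)}{\log n}\ge2,
\]
and the same holds for $c^1_\nu$.
\end{corollary}

\begin{remark}
We do not prove that the exponents are optimal, although the droplet picture suggests that $2$ is. The results of \cite{Ste26} for bounded constants also cover non-Gibbsian $\nu$, and regular potentials which satisfy \eqref{eq:decay} for no $\alpha>0$. We make no claim about these two cases.
\end{remark}

Both theorems rest on two propositions. For a finite configuration $\xi=\{x_1,\dots,x_k\}$ put
\[
b(\xi\,|\,\omega)=\prod_{l=1}^kb(x_l,\omega+\delta_{x_1}+\dots+\delta_{x_{l-1}}),
\]
which does not depend on the numbering by \eqref{eq:cocycle}. Call $\xi$ \emph{feasible} if $b(\xi\,|\,\emptyset)>0$. Subsets of feasible configurations are feasible. We say that $\nu$ satisfies $\mathbf{MLSI}(n,c,\delta)$ if
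\begin{equation}\label{eq:defective}
I(\nu^G\,|\,\nu)\le2c\int_{\Lambda_n}\nu^G\big[b(x,\cdot)(D_xG)^2\big]\dd x+\delta
\end{equation}
for every $\Fcal_{V_n}$-measurable $G$ such that $|D_xG(\xi)|\le\frac12$ whenever $\xi+\delta_x\subseteq\Lambda_n$ is feasible. Let
\[
\sigma(L)=\sum_{r=1}^Lr^{1-\alpha}.
\]

\begin{proposition}[Comparison of relative entropies at two scales]\label{prop:scales}
There is $C_*=C_*(d,R,\alpha)$ with the following property. Let $L\ge R$ be an integer, let $b$ be tame in $\Lambda_{5L}$ with constants $(K,R,\alpha)$, and put $\Gamma=\e^{C_*K}$. Let $\mu,\nu$ be Gibbs in $\Lambda_{5L}$, and let $\nu$ satisfy $\mathbf{MLSI}(4L,c,\delta)$ with $c\ge1$ and $\delta\ge0$. Then, for every $s\ge1$ with $\Gamma cs^2\sigma(L)\le L^2$,
\begin{equation}\label{eq:scales}
I_L(\mu\,|\,\nu)\le\frac1s\,I_{4L}(\mu\,|\,\nu)+\Gamma cs^2L^{d-2\alpha}+2\delta.
\end{equation}
If $b>0$ everywhere and \eqref{eq:defective} holds with $1$ in place of $b$, the same is true with a larger $\Gamma=\Gamma(d,K,R,\alpha)$.
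\end{proposition}

If $c$ is a small multiple of $L^2/\sigma(L)$, we can take $s>4^d$. Up to the error terms, \eqref{eq:scales} then says that a non-zero relative entropy would grow faster than the volume, which is impossible.

For the second proposition, call a probability measure on $\Omega_*$ \emph{dominated} if it satisfies \eqref{eq:GNZ} for $\Lambda=\R^d$ with ``$\le$'' in place of ``$=$'' and with $\e\,b$ in place of $b$. Let $\Kcal_n$ be the set of dominated measures which are Gibbs in $\Lambda_{2n}$. As in \cite{Ste26}, we separate measures by the class $\Tcal$ of functions $f(\eta)=\pm\exp(-\sum_{x\in\eta}g(x))$ with $0\le g\in C_c(\R^d)$, and we use their averages $f_r=|\Lambda_r|^{-1}\int_{\Lambda_r}f\circ\theta_y\dd y$.

\begin{proposition}[Insensitivity to the boundary implies positive specific relative entropy]\label{prop:positive}
Let $b$ be translation-invariant, and suppose that $\rho[N_0]$ is bounded uniformly over dominated $\rho$. Let $\nu\in\Pcal_\theta$ be a Gibbs measure with
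\begin{equation}\label{eq:insensitive}
\inf_{n,r}\ \sup_{\mu\in\Kcal_n}\mu[f_r]\le\nu[f]\qquad\text{for all }f\in\Tcal.
\end{equation}
Then no $\mu\in\Pcal_\theta\setminus\{\nu\}$ is a Gibbs measure, and each such $\mu$ has $\SpecEnt(\mu\,|\,\nu)>0$.
\end{proposition}

Let us describe the proof of Proposition~\ref{prop:scales}. We keep the Donsker--Varadhan step of \cite{CMRU20,CR22,Ste26}, but our test function is an average over many sets $S$ of the log-likelihood ratio of $\mu$ and $\nu$ on $\Fcal_S$. Since $\mu$ and $\nu$ have the same birth rate, the gradient of each ratio lives essentially on the boundary of $S$. Spreading these boundaries over a shell of width $L$ gains a factor $L^{-2}$ in the Dirichlet form. The remaining boundary terms are bounded by increments of relative entropy. To make the increments add up, we let $S$ grow at random, in the manner of Richardson's model \cite{Ric73}.

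Two ingredients have clear predecessors. A test function whose gradient lives on an interface, suggested by H.-T.~Yau, is the basis of \cite{BM02}. The control of boundary terms in local relative entropy estimates goes back to Holley and Stroock \cite{HS77}, and the diffusive scaling of such estimates to Fritz \cite{Fri90}. Those two works concern dynamics, whereas no birth-and-death process has to be constructed here.

\section{Proofs}

Section~\ref{sec:tame} contains the proofs of Propositions~\ref{prop:scales} and~\ref{prop:positive} and of Theorem~\ref{thm:tame}. In Section~\ref{sec:super} we reduce unbounded birth rates to tame ones and prove Theorem~\ref{thm:super}. We freely use the chain rule for relative entropy, Pinsker's inequality and the Donsker--Varadhan bound $\mu[G]\le I_S(\mu\,|\,\nu)+\log\nu[\e^G]$ for $\Fcal_S$-measurable $G$.

\subsection{Dirichlet form with a tame birth rate}\label{sec:tame}

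Until the end of the proof of Lemma~\ref{lem:growth}, we assume that $L\ge R$, that $b$ is tame in $\Lambda_{5L}$ and that $\mu,\nu$ are Gibbs in $\Lambda_{5L}$. We write $V=V_{4L}$. Constants $C,C_0,C_1$ depend only on $d,R,\alpha$. We begin with a Mayer expansion of the birth rate.

\begin{lemma}\label{lem:mayer}
There is $M=\e^{C_0K}\ge1$ such that the following holds for $x\in Q_i\subseteq\Lambda_{5L}$.
\begin{enumerate}
\item[(a)] For $\xi\subseteq\eta\in\Omega_*$ we have $b(x,\eta)\le M$ and $b(x,\eta)\le Mb(x,\xi)$. If $\xi$ and $\eta$ agree on $x+[-R,R]^d$, then also $b(x,\xi)\le Mb(x,\eta)$.
\item[(b)] We can write $b(x,\eta)=\sum_Yb_Y(x,\eta)$, where $Y$ runs over the finite subsets of $\Z^d$ containing $i$ and $b_Y(x,\eta)$ depends on $\eta$ only through $\eta_Y$. There are numbers $m_i(Y)\ge0$, vanishing unless $i\in Y$, with
\[
|b_Y(x,\eta)|\le m_i(Y)\,b(x,\eta),\qquad\sum_{Y\ni j}m_i(Y)\le MJ(i-j)\quad\text{for all }j\in\Z^d.
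\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\sum_j|h_j|\le K\|J\|_1$. For (b), expand
\[
b=b_0\sum_{Z\subseteq\Z^d\text{ finite}}\ \prod_{j\in Z}(\e^{-h_j}-1)
\]
and let $b_Y$ collect the terms with $Z\cup(i+V_R)=Y$. Put $\gamma_j=\e^{KJ(i-j)}-1\le K\e^KJ(i-j)$. Since $b_0\le\e^{K\|J\|_1}b$, we can take
\[
m_i(Y)=\e^{K\|J\|_1}\sum_{Z:\,Z\cup(i+V_R)=Y}\ \prod_{j\in Z}\gamma_j.
\]
The sum over $Y\ni j$ is at most $\e^{2K\|J\|_1}$ in any case, and at most $\gamma_j\e^{2K\|J\|_1}$ if $|i-j|>R$.
\end{proof}

Next we collect some facts on local densities. If $P$ is Gibbs in $\Delta\subseteq\Lambda_{5L}$, then \eqref{eq:GNZ} gives $(k+1)P(N_\Delta=k+1)\le M|\Delta|P(N_\Delta=k)$. Hence $N_\Delta$ has all exponential moments, and
\begin{equation}\label{eq:void}
P(N_\Delta=0)\ge\e^{-M|\Delta|}.
\end{equation}
Let $S\subseteq V$, and let $\mathrm d\xi=\sum_k\frac1{k!}\mathrm dx_1\cdots\mathrm dx_k$ on the finite subsets of $Q_S$. Iterating \eqref{eq:GNZ} yields
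\[
\mu[F]=\iint\one\{\omega_S=\emptyset\}\,b(\xi\,|\,\omega)\,F(\omega+\xi)\,\mu(\mathrm d\omega)\dd\xi.
\]
So $\eta_S$ has the density $p^\mu_S(\xi)=\int\one\{\omega_S=\emptyset\}b(\xi\,|\,\omega)\mu(\mathrm d\omega)$. For every $\xi$ with $p_S^\mu(\xi)>0$, the normalised inner integral defines a version of $\mu(\,\cdot\,|\,\eta_S=\xi)$, which is Gibbs in $\Lambda_{5L}\setminus Q_S$ by \eqref{eq:cocycle}. For $x\in Q_S$,
\[
p^\mu_S(\xi+\delta_x)=p_S^\mu(\xi)\,a_\mu,\qquad\text{where}\quad a_\mu=a_\mu(S,x,\xi):=\mu\big[b(x,\cdot)\,\big|\,\eta_S=\xi\big].
\]
Lemma~\ref{lem:mayer}(a) and \eqref{eq:void}, applied to $\Delta=(x+[-R,R]^d)\setminus Q_S$, show that
\begin{equation}\label{eq:amu}
M^{-1}\e^{-M(2R)^d}\,b(x,\xi)\le a_\mu\le M\,b(x,\xi).
\end{equation}
Also $\e^{-M|S|}\le p^\mu_S(\emptyset)\le1$. By induction on $|\xi|$, $p_S^\mu(\xi)>0$ if and only if $\xi$ is feasible. All of this holds for $\nu$ as well. For feasible $\eta_S$ we may therefore define
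\[
\ell_S=\log\frac{p^\mu_S(\eta_S)}{p^\nu_S(\eta_S)},\qquad\text{and}\qquad u_S(x)=\log\frac{a_\mu(S,x,\eta_S)}{a_\nu(S,x,\eta_S)}\quad\text{if }b(x,\eta_S)>0.
\]
In all other cases we set these quantities to zero. Then $D_x\ell_S=u_S(x)$ whenever $x\in Q_S$ and $\eta_S+\delta_x$ is feasible. By \eqref{eq:amu} and $\mu[N_{Q_V}]\le M|V|$,
\begin{equation}\label{eq:apriori}
|u_S(x)|\le CM,\qquad|\ell_S|\le CM(|S|+N_{Q_S}),\qquad I_{4L}(\mu\,|\,\nu)\le CM^2L^d.
\end{equation}

The random sets over which we average are provided by the next lemma, which we prove after the proposition. We write $\Prob$ and $\E$ for their law and expectation. They do not depend on the point configuration.

\begin{lemma}\label{lem:growth}
There are random sets $(S_t)_{L\le t\le2L}$ with $V_t\subseteq S_t\subseteq V$, and numbers $\kappa_t(Y)>0$, such that for all $i\in V$
\begin{align}
\Prob(i\in S_t)&\le\big(1+(|i|-t)_+\big)^{-\alpha},\label{eq:g1}\\
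\int_L^{2L}\sum_Ym_i(Y)\,\Prob(i\in S_t,\,Y\not\subseteq S_t)\dd t&\le CM\sigma(L)^{1/2},\label{eq:g2}\\
\int_L^{2L}\sum_{Y\subseteq V}\frac{m_i(Y)}{\kappa_t(Y)}\,\Prob(i\in S_t,\,Y\not\subseteq S_t)\dd t&\le CM^2\sigma(L).\label{eq:g3}
\end{align}
Moreover, for every non-decreasing function $\Psi\ge0$ on the subsets of $V$,
\begin{equation}\label{eq:g4}
\int_L^t\E\sum_{i\in S_u}\sum_{Y\subseteq V}m_i(Y)\kappa_u(Y)\big(\Psi(S_u\cup Y)-\Psi(S_u)\big)\dd u\le\E\Psi(S_t).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:scales}]
Integrals in $t$ are over $[L,2L]$. Let $w(t)=2s(2L-t)/L^2$, so that
\[
\int w\dd t=s,\qquad w\le\frac{2s}L,\qquad w(2L)=0,\qquad-(w^2)'=\frac{4s}{L^2}\,w.
\]
Our test function is
\[
G=\int w(t)\,\E[\ell_{S_t}]\dd t,
\]
a finite linear combination of the $\ell_S$ with $S\subseteq V$. If $i\in V$, $x\in Q_i$ and $\eta_V+\delta_x$ is feasible, then
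\begin{equation}\label{eq:DG}
D_xG=\int w(t)\,\E\big[\one\{i\in S_t\}\,u_{S_t}(x)\big]\dd t.
\end{equation}
By Lemma~\ref{lem:mayer}(a), this applies to $\nu$-almost every $\eta$ with $b(x,\eta)>0$.

\smallskip
\emph{Step 1: the gradient is uniformly small.} Fix $i\in S\subseteq V$, $x\in Q_i$ and a feasible $\xi\subseteq Q_S$ with $b(x,\xi)>0$. Let $u$ be the value of $u_S(x)$ at $\eta_S=\xi$. The terms $b_Y$ with $Y\subseteq S$ are determined by $\xi$ and cancel in $a_\mu-a_\nu$. Hence
\[
\tanh\frac{|u|}2=\frac{|a_\mu-a_\nu|}{a_\mu+a_\nu}\le\sum_{Y\not\subseteq S}m_i(Y).
\]
Since $|u|\le(2+|u|)\tanh(|u|/2)$, \eqref{eq:apriori} gives $|u|\le CM\sum_{Y\not\subseteq S}m_i(Y)$. By \eqref{eq:g2}, the expression \eqref{eq:DG} is at most $CM^2s\,\sigma(L)^{1/2}/L\le CM^2\Gamma^{-1/2}$ in absolute value. This is at most $\frac12$ if $C_*$ is large, and then \eqref{eq:defective} applies to $G$.

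\smallskip
\emph{Step 2: boundary terms are bounded by entropy increments.} Let $\rho=\nu^G$ and
\[
\Psi(S)=I_S(\rho\,|\,\mu)+I_S(\rho\,|\,\nu),\qquad S\subseteq V.
\]
By \eqref{eq:apriori} and the exponential moments of $N_{Q_V}$, the measure $\rho$ is well defined and $\Psi$ is finite. Put $\Delta(S,Y)=\Psi(S\cup Y)-\Psi(S)$ if $Y\subseteq V$, and $\Delta(S,Y)=1$ otherwise. With $\|F\|_x=\rho[b(x,\cdot)F^2]^{1/2}$, we claim that
\begin{equation}\label{eq:increment}
\|u_S(x)\|_x\le CM^2\sum_{Y\not\subseteq S}m_i(Y)\,\Delta(S,Y)^{1/2},\qquad i\in S,\ x\in Q_i.
\end{equation}

Fix $\xi$ as in Step 1. Let $P_\rho,P_\mu,P_\nu$ be the conditional laws given $\eta_S=\xi$, and let $a_\rho=P_\rho[b(x,\cdot)]$. Let $\Hel^\mu_Y$ be the $L^2$ distance between the square roots of the densities of $P_\rho$ and $P_\mu$ on $\Fcal_Y$, and define $\Hel_Y^\nu$ likewise. Recall that $(\Hel^\mu_Y)^2\le\min\{2,I_Y(P_\rho\,|\,P_\mu)\}$. We have $b_Y(x,\eta)^2\le m_i(Y)^2Mb(x,\xi)\,b(x,\eta)$ for $\eta\supseteq\xi$. The Cauchy--Schwarz inequality therefore gives
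\begin{align*}
\big|P_\rho[b_Y]-P_\mu[b_Y]\big|&\le\big(2P_\rho[b_Y^2]+2P_\mu[b_Y^2]\big)^{1/2}\,\Hel^\mu_Y\\
&\le m_i(Y)\big(2Mb(x,\xi)(a_\rho+a_\mu)\big)^{1/2}\,\Hel^\mu_Y.
\end{align*}
The left side vanishes for $Y\subseteq S$. Sum over $Y$, divide by $\sqrt{a_\rho}+\sqrt{a_\mu}$, and do the same for $\nu$. This gives
\begin{equation}\label{eq:W}
W:=|\sqrt{a_\rho}-\sqrt{a_\mu}|+|\sqrt{a_\rho}-\sqrt{a_\nu}|\le\sqrt{2Mb(x,\xi)}\sum_{Y\not\subseteq S}m_i(Y)\big(\Hel^\mu_Y+\Hel^\nu_Y\big).
\end{equation}
Let $a=\min\{a_\mu,a_\nu\}$. From $\log y\le y-1$ we get
\begin{equation}\label{eq:au}
\sqrt a\,|u|\le2|\sqrt{a_\mu}-\sqrt{a_\nu}|\le2W.
\end{equation}
As $\sqrt{a_\rho}\le\sqrt a+W$, it follows that $\sqrt{a_\rho}\,|u|\le(2+|u|)W\le CMW$. Now take the $L^2(\rho)$ norm in $\xi$ and use \eqref{eq:W} with $b(x,\xi)\le M$. The left side becomes $\|u_S(x)\|_x$. By the chain rule, the $\rho$-average of $I_Y(P_\rho\,|\,P_\mu)+I_Y(P_\rho\,|\,P_\nu)$ equals $\Delta(S,Y)$ for $Y\subseteq V$. So Minkowski's inequality yields \eqref{eq:increment}.

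\smallskip
\emph{Step 3: the increments add up.} By \eqref{eq:DG} and \eqref{eq:increment}, $\|D_xG\|_x\le CM^2(X_i+X_i')$ for $x\in Q_i$, where
\begin{align*}
X_i&=\int w(t)\,\E\sum_{Y\subseteq V}\one\{i\in S_t,\,Y\not\subseteq S_t\}\,m_i(Y)\,\Delta(S_t,Y)^{1/2}\dd t,\\
X_i'&=\int w(t)\,\Prob(i\in S_t)\sum_{Y\not\subseteq V}m_i(Y)\dd t.
\end{align*}
If $|i|\le3L$, the last sum is at most $M\sum_{j\notin V}J(i-j)\le CML^{-\alpha}$. If $|i|>3L$, it is at most $M$, and $\Prob(i\in S_t)\le L^{-\alpha}$ by \eqref{eq:g1}. In both cases $X_i'\le CMsL^{-\alpha}$.

The Cauchy--Schwarz inequality and \eqref{eq:g3} give
\[
X_i^2\le CM^2\sigma(L)\int w(t)^2\,\E\sum_{Y\subseteq V}\one\{i\in S_t\}\,m_i(Y)\kappa_t(Y)\,\Delta(S_t,Y)\dd t.
\]
We sum over $i$, integrate by parts and use \eqref{eq:g4}:
\[
\sum_{i\in V}X_i^2\le CM^2\sigma(L)\,\frac{4s}{L^2}\int w(t)\,\E\Psi(S_t)\dd t.
\]
Set
\[
A=I(\rho\,|\,\nu)=I_V(\rho\,|\,\nu),\qquad B=\frac1s\int w(t)\,\E I_{S_t}(\rho\,|\,\mu)\dd t.
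\]
Since $I_S(\rho\,|\,\nu)\le A$ for all $S$, we have $\int w\,\E\Psi(S_t)\dd t\le s(A+B)$. Altogether,
\begin{equation}\label{eq:dirichlet}
\int_{\Lambda_{4L}}\|D_xG\|_x^2\dd x\le CM^6s^2\Big(\frac{\sigma(L)}{L^2}(A+B)+L^{d-2\alpha}\Big).
\end{equation}

\smallskip
\emph{Step 4: conclusion.} Enlarge $C_*$ so that $\Gamma\ge4CM^6$, with $C$ from \eqref{eq:dirichlet}. Then \eqref{eq:defective} and the assumption on $s$ give $A\le\frac12(A+B)+\frac12\Gamma cs^2L^{d-2\alpha}+\delta$, that is,
\[
A-B\le\Gamma cs^2L^{d-2\alpha}+2\delta.
\]
Since $\rho[\ell_S]=I_S(\rho\,|\,\nu)-I_S(\rho\,|\,\mu)$, we have
\[
\log\nu[\e^G]=\rho[G]-A\le\rho[G]\le s(A-B).
\]
On the other hand, $\mu[\ell_{S_t}]=I_{S_t}(\mu\,|\,\nu)\ge I_L(\mu\,|\,\nu)$. The Donsker--Varadhan bound now gives
\[
s\,I_L(\mu\,|\,\nu)\le\mu[G]\le I_{4L}(\mu\,|\,\nu)+s(A-B),
\]
which proves \eqref{eq:scales}.

Finally, let $b>0$, so that all finite configurations are feasible. Divide \eqref{eq:au} by $\sqrt a$, and use \eqref{eq:W} and the lower bound in \eqref{eq:amu}. The factor $b(x,\xi)$ cancels. We obtain \eqref{eq:increment} for the norm of $L^2(\rho)$, with $CM^2$ replaced by a constant depending on $d,K,R,\alpha$. Steps 3 and 4 apply to this norm without change.
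\end{proof}

It remains to construct the random sets.

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Write $r_t(j)=(|j|-t)_+$ and $q_t(j)=(1+r_t(j))^{-\alpha}$. Then
\begin{equation}\label{eq:conv}
\sum_{i\in\Z^d}J(i-j)\,q_t(i)\le C_1q_t(j).
\end{equation}
Indeed, $q_t(i)\le2^\alpha q_t(j)$ if $|i-j|\le r_t(j)/2$, and the sum of $J(i-j)$ over the other $i$ is at most $Cq_t(j)$. Define
\[
\kappa_t(Y)=\frac{\kappa}{1+\max_{j\in Y}r_t(j)},\qquad\kappa=\frac{\alpha}{2C_1M}.
\]
Let $(S_t)$ be the following Markov chain on the subsets of $V$, started from $S_L=V_L$. For each $i\in S_t$ and $Y\subseteq V$, it jumps from $S_t$ to $S_t\cup Y$ at rate $m_i(Y)\kappa_t(Y)$. In addition, $V_t$ is added at each integer time $t$. These deterministic additions can only increase $\Psi$, so \eqref{eq:g4} follows from Dynkin's formula.

For \eqref{eq:g1}, let $\lambda$ be the supremum of $\Prob(j\in S_t)/q_t(j)$ over $j\in V$ and $t\in[L,2L]$, which is finite. If $|j|\le t$, the ratio is $1$. If $|j|>t$, then $j$ can only have entered by a random jump. Lemma~\ref{lem:mayer}(b) and \eqref{eq:conv} give
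\begin{align*}
\Prob(j\in S_t)&\le\int_L^t\frac{\kappa M}{1+r_u(j)}\sum_{i\in V}J(i-j)\,\Prob(i\in S_u)\dd u\\
&\le\frac{\alpha\lambda}2\int_L^t(1+|j|-u)^{-1-\alpha}\dd u\le\frac\lambda2\,q_t(j).
\end{align*}
Hence $\lambda\le\max\{1,\lambda/2\}$, so $\lambda\le1$.

If $Y\not\subseteq S_t$, then an element $j\in Y$ of maximal norm has $|j|>t$. The left side of \eqref{eq:g2} is thus at most
\[
M\sum_{j\in\Z^d}J(i-j)\int_L^{2L}q_t(i)\,\one\{t<|j|\}\dd t.
\]
The times $t\ge|i|$ contribute at most $\min\{|i-j|,L\}$ to the integral, and the times $t<|i|$ at most $C\sum_{r=1}^Lr^{-\alpha}$. Moreover,
\[
\sum_{k\in\Z^d}J(k)\min\{|k|,L\}=\sum_{r=1}^L\sum_{|k|\ge r}J(k)\le C\sum_{r=1}^Lr^{-\alpha}.
\]
By the Cauchy--Schwarz inequality, $\sum_{r=1}^Lr^{-\alpha}\le\sigma(L)^{1/2}(\sum_{r\ge1}r^{-1-\alpha})^{1/2}$. This proves \eqref{eq:g2}.

In the same way, the left side of \eqref{eq:g3} is at most
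\[
\frac M\kappa\sum_{j\in V}J(i-j)\int_L^{2L}q_t(i)\,(1+r_t(j))\,\one\{t<|j|\}\dd t.
\]
Let $k=|i-j|\le8L$, and note that $r_t(j)\le r_t(i)+k$. The times $t<|j|$ with $r_t(i)\le k$ lie in $[|i|-k,|i|+k]$ and contribute at most $2k(1+2k)$. At the other times, $r_t(i)=|i|-t\in(0,3L]$ and the integrand is at most $2(1+r_t(i))^{1-\alpha}$, so they contribute at most $C\sigma(L)$. Since $\sum_{j\in V}J(i-j)(1+|i-j|)^2\le C\sigma(L)$, we obtain \eqref{eq:g3}.
\end{proof}

From now on, constants may depend on the interaction and on other fixed data, but not on $n$. We will use two facts on a Gibbs measure $\nu$ and a bounded $\Fcal_{V_n}$-measurable $G$. First, $\nu^G$ satisfies \eqref{eq:GNZ} with $b\,\e^{D_xG}$ in place of $b$. In particular, it is dominated if $D_xG\le1$ almost everywhere on $\{b>0\}$. Second, \eqref{eq:MLSI} for $F=\e^G$ reads
\begin{equation}\label{eq:tilted}
I(\nu^G\,|\,\nu)\le c_\nu(n)\int_{\Lambda_n}\nu^G\big[b(x,\cdot)\,(\e^{D_xG}-1)\,D_xG\big]\dd x.
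\end{equation}

For tame $b$, it follows that $\nu$ satisfies $\mathbf{MLSI}(n,c,0)$ whenever $c\ge c_\nu(n)$. Indeed, let $G$ be as in \eqref{eq:defective}, so that $|G|\le|G(\emptyset)|+N_{\Lambda_n}/2$ almost surely. Truncating $G$ at the levels $\pm k$ does not increase $(D_x\e^G)(D_xG)$. The left side of \eqref{eq:MLSI} converges as $k\to\infty$, since $N_{\Lambda_n}$ has exponential moments. Hence \eqref{eq:tilted} holds for $G$, and we conclude with $(\e^y-1)y\le2y^2$ for $|y|\le1$. If $b>0$, the same argument applies to $c^1_\nu$ and the version of \eqref{eq:defective} with weight $1$.

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Let $\mu\in\Pcal_\theta\setminus\{\nu\}$. Laplace functionals determine the law, so there is $f\in\Tcal$ with $3\epsilon:=\mu[f]-\nu[f]>0$. Fix $n,r$ such that $\rho[f_r]\le\nu[f]+\epsilon$ for all $\rho\in\Kcal_n$. As $\mu[f_r]=\mu[f]$, we have $\mu\notin\Kcal_n$, so $\mu$ is not a Gibbs measure.

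For $k\in\N$ and $y\in\Lambda_k$ let
\[
F=\int_{\Lambda_k}f_r\circ\theta_x\dd x,\qquad F^y(\eta)=F\big(\eta\setminus(y+\Lambda_{2n})\big).
\]
Since $|D_xf|\le1-\e^{-g(x)}$, both $|D_xF|$ and $|D_xF^y|$ are at most $\beta=\int(1-\e^{-g})\dd x$. So for $0\le\lambda\le1/\beta$ the measures $\tau=\nu^{\lambda F}$ and $\tau_y=\nu^{\lambda F^y}$ are dominated. Moreover, $\tau_y$ is Gibbs in $y+\Lambda_{2n}$. Its image under $\theta_y$ lies in $\Kcal_n$, whence $\tau_y[f_r\circ\theta_y]\le\nu[f]+\epsilon$. From $|F-F^y|\le\beta N_{y+\Lambda_{2n}}$ we get
\[
I(\tau\,|\,\tau_y)+I(\tau_y\,|\,\tau)=\lambda\big(\tau[F-F^y]-\tau_y[F-F^y]\big)\le C\lambda|\Lambda_{2n}|,
\]
uniformly in $k$ and $y$. By Pinsker's inequality, there is $\lambda_0>0$, independent of $k$ and $y$, such that $\tau[f_r\circ\theta_y]\le\nu[f]+2\epsilon$ for $\lambda\le\lambda_0$. Consequently,
\[
\log\nu[\e^{\lambda_0F}]=\int_0^{\lambda_0}\nu^{\lambda F}[F]\dd\lambda\le\lambda_0|\Lambda_k|\big(\nu[f]+2\epsilon\big).
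\]
The function $F$ is $\Fcal_{V_{k+k_0}}$-measurable for a fixed $k_0$, and $\mu[F]=|\Lambda_k|\mu[f]$. The Donsker--Varadhan bound gives $I_{k+k_0}(\mu\,|\,\nu)\ge\lambda_0\epsilon|\Lambda_k|$ for all $k$. Hence $\SpecEnt(\mu\,|\,\nu)\ge\lambda_0\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Since $\alpha>2$, we have $1\le\sigma_\infty:=\sup_L\sigma(L)<\infty$. Take $\Gamma$ from Proposition~\ref{prop:scales}, in its second version if we work with $c_\nu^1$, and set
\[
s=4^{2d+2},\qquad\varepsilon=(16\,\Gamma s^2\sigma_\infty)^{-1}.
\]
For large $L$, the number $c=16\varepsilon L^2$ is at least $\max\{1,c_\nu(4L)\}$, and $\Gamma cs^2\sigma(L)\le L^2$. So every $\mu$ which is Gibbs in $\Lambda_{5L}$ satisfies
\begin{equation}\label{eq:recursion}
I_L(\mu\,|\,\nu)\le s^{-1}I_{4L}(\mu\,|\,\nu)+L^{d+2-2\alpha}.
\end{equation}
Now let $n$ be large, let $\mu$ be Gibbs in $\Lambda_{2n}$, and let $L=\lfloor\sqrt n\rfloor$. Let $k$ be maximal with $4^kL\le n$, so that $4^k\ge\sqrt n/4$ and $s^{-k}\le Cn^{-d-1}$. Apply \eqref{eq:recursion} at the scales $L,4L,\dots,4^{k-1}L$. Since $d+2-2\alpha<0$, and $I_{4^kL}(\mu\,|\,\nu)\le Cn^d$ by \eqref{eq:apriori},
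\[
I_L(\mu\,|\,\nu)\le Cs^{-k}n^d+2L^{d+2-2\alpha}.
\]
This is \eqref{eq:mixing}. If $\mu$ is a Gibbs measure, the non-decreasing sequence $I_L(\mu\,|\,\nu)$ thus tends to zero, so $\mu=\nu$.

If $b$ is translation-invariant, the shifts of $\nu$ are Gibbs measures, so $\nu\in\Pcal_\theta$. Dominated measures satisfy $\rho[N_0]\le\e M$. By Pinsker's inequality, \eqref{eq:mixing} implies \eqref{eq:insensitive}, with any fixed $r$. Part (ii) now follows from Proposition~\ref{prop:positive}.
\end{proof}

\subsection{Dirichlet form with an unbounded birth rate}\label{sec:super}

In the two lemmas of this section, $b$ is as in Example~\ref{ex:super}. We will condition on having $O(\sqrt{\log n})$ points in each cell near $\Lambda_n$. This produces a tame birth rate with $\Gamma=n^{o(1)}$. The conditioning has to be harmless for tilted measures too, so we need a tail bound for all dominated measures. For Gibbs measures, the bound is part of Ruelle's superstability estimates \cite{Rue70}. We give a direct proof of the version needed here.

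\begin{lemma}\label{lem:tails}
There are $a,C>0$ such that $\rho(N_i>k)\le C\e^{-ak^2}$ for all dominated $\rho$, all $i\in\Z^d$ and all $k\in\N$.
\end{lemma}

\begin{proof}
Shifts of dominated measures are dominated, so it suffices to treat $N_0$. For $r\ge1$ let $v_i=(1+|i|/r)^{-d-\alpha}$, and let $v(x)=v_i$ for $x\in Q_i$. We first check that
\begin{equation}\label{eq:slow}
\sum_jJ(i-j)\,|v_i-v_j|\le\epsilon(r)\,v_i\quad\text{for all }i,\qquad\text{where }\lim_{r\to\infty}\epsilon(r)=0.
\end{equation}
If $|i-j|\le(r+|i|)/2$, then $|v_i-v_j|\le Cv_i\min\{1,|i-j|/r\}$, and dominated convergence applies. The other $j$ contribute at most $Cr^{-\alpha}v_i+C(r+|i|)^{-d-\alpha}\|v\|_1\le Cr^{-\alpha}v_i$, because $\|v\|_1\le Cr^d$.

Let $X=\sum_iv_iN_i$. On $\Omega_*$, both $X$ and $\sum_iv_iN_i^2$ are finite. Consider
\[
\Sigma(\eta)=\sum_{x\in\eta}v(x)\,h(x,\eta-\delta_x)=\sum_{x,y\in\eta,\ x\ne y}v(x)\,\varphi(x-y).
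\]
We have $\varphi(x-y)\ge-CJ(i-j)$ for $x\in Q_i$ and $y\in Q_j$. By \eqref{eq:slow} and $2N_iN_j\le N_i^2+N_j^2$, the negative terms have a finite sum, so we may rearrange. Write $v(x)=\min\{v(x),v(y)\}+(v(x)-v(y))_+$. By superstability, the first part contributes
\[
2\int_0^1H(\eta\cap\{v>t\})\dd t\ge2A_0\sum_iv_iN_i^2-2B_0X.
\]
By \eqref{eq:slow}, the second part contributes at least $-C\epsilon(r)\sum_iv_iN_i^2$. Fix $r$ with $C\epsilon(r)\le A_0$, and let $a_0=A_0/\|v\|_1$. The Cauchy--Schwarz inequality gives $\Sigma\ge a_0X^2-2B_0X$. By Jensen's inequality,
\[
\sum_{x\in\eta}v(x)\,\e^{h(x,\eta-\delta_x)}\ge X\e^{a_0X-2B_0}.
\]
Domination with $F=\one\{b=0\}$ shows that, $\rho$-almost surely, $h(x,\eta-\delta_x)<\infty$ for all $x\in\eta$. Now use domination with $F(x,\eta)=v(x)\e^{h(x,\eta)}$ on $\{h(x,\eta)<\infty,\ X(\eta)>k\}$ and $F=0$ elsewhere. Removing a point lowers $X$ by at most $1$. Hence, for $k\ge0$,
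\[
\e^{a_0k-2B_0}\,\rho(X>k+1)\le\e z\|v\|_1\,\rho(X>k).
\]
Iterating this bound and using $N_0\le X$ proves the lemma.
\end{proof}

For a constant $A_1$ and $n\ge2$ let
\[
k_j=\big\lfloor A_1\sqrt{\log(n+|j|)}\big\rfloor,\qquad\Omega_n=\{\eta\in\Omega_*:N_j\le k_j\text{ for all }j\in\Z^d\}.
\]
By Lemma~\ref{lem:tails} and a union bound, we can fix $A_1$ such that, for all large $n$,
\begin{equation}\label{eq:good}
\rho(\Omega_n^c)\le n^{-2d-8}\qquad\text{for every dominated }\rho.
\end{equation}
We write $\rho'=\rho(\,\cdot\,|\,\Omega_n)$. The function $b_n(x,\eta)=b(x,\eta)\one\{\eta+\delta_x\in\Omega_n\}$ is a birth rate on $\Omega_n$. Since $\Omega_n$ is closed under passing to subsets, \eqref{eq:GNZ} shows that $\mu'$ is Gibbs in $\Lambda_{2n}$ for $b_n$ whenever $\mu\in\Kcal_n$.

\begin{lemma}\label{lem:truncation}
Let $0<\alpha'<\alpha$. The following holds for all large $n$.
\begin{enumerate}
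\item[(a)] $b_n$ is tame in $\Lambda_{2n}$ with constants $(C\sqrt{\log n},R,\alpha')$.
\item[(b)] If $\nu$ is a Gibbs measure for $b$ and $c_\nu(n)\le c\le n^2$, then $\nu'$ satisfies $\mathbf{MLSI}(m,c,1/n)$ with respect to $b_n$, for every $m\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split $\varphi=\varphi_0+\varphi_1$ as in Example~\ref{ex:core}. For $x\in Q_i$ take
\[
b_0(x,\eta)=z\,\one\{N_i<k_i\}\exp\Big(-\sum_{y\in\eta}\varphi_0(x-y)\Big),\qquad h_j(x,\eta)=\sum_{y\in\eta\cap Q_j}\varphi_1(x-y).
\]
Then $b_0\le z$ has range $R$ and is non-increasing in $\eta$. On $\Omega_n$ we have $|h_j|\le Ck_j(1+|i-j|)^{-d-\alpha}$. Finally, $k_j\le C\sqrt{\log n}\,(1+|i-j|)^{\alpha-\alpha'}$ for $|i|\le2n$.

(b) A finite configuration is feasible for $b_n$ exactly if it lies in $\Omega_n$ and has finite energy. Let $G$ be a test function for $\mathbf{MLSI}(m,c,1/n)$ with respect to $b_n$. Let $T\eta$ be obtained from $\eta\cap\Lambda_m$ by keeping in each cell $Q_j$ only the first $\min\{N_j,k_j\}$ points in lexicographic order. Put $\widetilde G(\eta)=G(T\eta)$ if $H(\eta\cap\Lambda_m)<\infty$, and $\widetilde G(\eta)=0$ otherwise. Then $\widetilde G$ is bounded.

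Adding a point to $\eta$ changes $T\eta$ by at most one deletion followed by one addition. So $U=D_x\widetilde G$ satisfies $|U|\le1$ for $\nu$-almost all $\eta$ and all $x$ with $b(x,\eta)>0$. Thus $\rho=\nu^{\widetilde G}$ is dominated, and $\rho'=(\nu')^G$. The chain rule and \eqref{eq:tilted} give
\[
\rho(\Omega_n)\,I(\rho'\,|\,\nu')\le I(\rho\,|\,\nu)\le c\int_{\Lambda_m}\rho\big[b(x,\cdot)(\e^U-1)U\big]\dd x.
\]
The part of the integral where $\eta+\delta_x\in\Omega_n$ is at most $2\rho(\Omega_n)\int_{\Lambda_m}\rho'[b_n(x,\cdot)(D_xG)^2]\dd x$. On the remaining part we use $(\e^U-1)U\le2\e^U$ and the GNZ equations for $\rho$. By Lemma~\ref{lem:tails} and \eqref{eq:good}, this part is at most
\[
2\rho\big[N_{\Lambda_m}\one_{\Omega_n^c}\big]\le Cn^d\rho(\Omega_n^c)^{1/2}\le Cn^{-4}.
\]
Since $c\le n^2$, dividing by $\rho(\Omega_n)\ge\frac12$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
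Choose $\alpha'\in(\zeta,\alpha)$ and $\epsilon>0$ with $\zeta+3\epsilon<\min\{2,\alpha'\}$. If $\zeta<2\alpha-d$, we also arrange that $\zeta+3\epsilon<2\alpha'-d$. Throughout, $n$ is large and satisfies $c_\nu(n)\le n^\zeta$. If $b$ is tame, put $\Omega_n=\Omega_*$ and $b_n=b$. Then \eqref{eq:good} and the conclusions of Lemma~\ref{lem:truncation} hold in that case too. In both cases, $\rho[N_0]$ is bounded uniformly over dominated $\rho$.

Let
\[
c=n^\zeta,\qquad s=n^\epsilon,\qquad k=\lceil(d+2)/\epsilon\rceil,\qquad L=\lfloor4^{-k}n\rfloor.
\]
For $\mu\in\Kcal_n$, we apply Proposition~\ref{prop:scales} to $b_n,\mu',\nu'$ with the exponent $\alpha'$, at the scales $L,4L,\dots,4^{k-1}L$. These scales are all of order $n$. We have $\Gamma,M\le\e^{C\sqrt{\log n}}=n^{o(1)}$, and $\sigma(n)\le Cn^{2-\min\{2,\alpha'\}}\log n$. So the condition on $s$ holds at each scale. Also $I_{4^kL}(\mu'\,|\,\nu')\le n^{d+1}$ by \eqref{eq:apriori}, while $s^{-k}\le n^{-d-2}$. We obtain
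\begin{equation}\label{eq:final}
\sup_{\mu\in\Kcal_n}I_L(\mu'\,|\,\nu')\le n^{\zeta+3\epsilon+d-2\alpha'}+\frac{2k+1}n.
\end{equation}

\smallskip
\emph{Case 1: $\zeta<2\alpha-d$.} The right side of \eqref{eq:final} tends to zero. By Pinsker's inequality and \eqref{eq:good}, so does the total variation distance between $\mu$ and $\nu$ on $\Fcal_{V_L}$, uniformly in $\mu\in\Kcal_n$. Every Gibbs measure lies in all $\Kcal_n$, and $L\to\infty$. This proves (i). It also proves \eqref{eq:insensitive}, so (ii) follows in this case from Proposition~\ref{prop:positive}.

\smallskip
\emph{Case 2: $\zeta\ge2\alpha-d$ and $\nu\in\Pcal_\theta$.} Since $\zeta<\alpha$, we now have $\alpha<d$. We combine \eqref{eq:final} with Herbst's argument for spatial averages, as in \cite{Ste26}. Let $f\in\Tcal$ be non-constant, $r=\lfloor L/2\rfloor$ and $F=|\Lambda_r|f_r$. For large $n$, the function $F$ is $\Fcal_{V_L}$-measurable. As before, $|D_xF|\le\beta=\int(1-\e^{-g})\dd x$, so $\nu^{\lambda F}$ is dominated for $0<\lambda\le1/\beta$. We use \eqref{eq:tilted}, the bound $(\e^y-1)y\le2y^2\e^y$ for $|y|\le1$, and the GNZ equations for $\nu^{\lambda F}$. They give
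\[
\frac{\mathrm d}{\mathrm d\lambda}\Big(\frac1\lambda\log\nu[\e^{\lambda F}]\Big)=\frac{I(\nu^{\lambda F}\,|\,\nu)}{\lambda^2}\le2c\beta^2\,\nu^{\lambda F}[N_{\Lambda_L}]\le Cn^{\zeta+d}.
\]
Hence $\log\nu[\e^{\lambda F}]\le\lambda|\Lambda_r|\nu[f]+C\lambda^2n^{\zeta+d}$. Since $\nu'\le2\nu$, the Donsker--Varadhan bound yields
\[
\lambda|\Lambda_r|\big(\mu'[f_r]-\nu[f]\big)\le I_L(\mu'\,|\,\nu')+\log2+C\lambda^2n^{\zeta+d}.
\]
Take $\lambda=n^{-\zeta-\epsilon}$. By \eqref{eq:final} and \eqref{eq:good},
\[
\sup_{\mu\in\Kcal_n}\mu[f_r]-\nu[f]\le C\big(n^{2\zeta+4\epsilon-2\alpha'}+n^{\zeta+\epsilon-d}+n^{-\epsilon}\big).
\]
All three exponents are negative, because $\zeta+3\epsilon<\alpha'<d$. So \eqref{eq:insensitive} holds, and Proposition~\ref{prop:positive} gives (ii).
\end{proof}

\end{document}
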